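# Inherent Noise and Lifetime Privacy of Time Series: Gaussian Value for Diffuse Noise, None for Lattice Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Meter data contain randomness of their own. We ask how much differential privacy it provides when the whole infinite record is released in real time and all injected noise comes from a finite battery. The readings are modeled as a secret real-valued pattern plus inherent noise. Suppose first that the noise is regenerative, with light-tailed cycle lengths, finite variance and a continuous part, however small. For patterns within a Euclidean budget, the optimal $(\epsilon,\delta)$ curve then converges, as the capacity grows, to that of Gaussian noise with the same long-run variance. Suppose instead that the noise lies on a lattice and is either i.i.d. or driven by an irreducible finite Markov chain. Then every mechanism has $\delta=1$, even for a single arbitrarily small shock. Between these cases the answer depends on arithmetic. For i.i.d. noise with four equally likely levels, single shocks can be hidden for almost every choice of the levels, but not for a topologically generic choice.**

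***Index Terms*—Differential Privacy, Inherent Randomness, Battery, Lévy Process, Lattice Distribution**

## Nomenclature

| Symbol | Meaning |
|---|---|
| DP, TV | differential privacy, total variation distance |
| $x_t,\ z_t$ | true and released readings |
| $y_t,\ n_t,\ s_t$ | pattern, inherent noise, noise state |
| $Y_t,\ N_t,\ Z_t$ | running totals of $y_t,\ n_t,\ z_t$ |
| $b_t,\ B$ | battery level and capacity |
| $\Delta$ | sensitivity budget |
| $v$ | long-run variance of the noise |
| $\Phi$ | standard normal distribution function |

## I. Introduction

Injected noise lowers the value of meter data and is costly to generate with a storage device. Wang and Wu [1] therefore proposed to credit the randomness that the data already contain. They split a load into a private pattern and a diffusion noise, and bounded the privacy loss of each sample. They left open how to exploit non-Gaussian noise such as Lévy motion.

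An observer, however, sees all samples together, and a meter does not stop. This leads to the basic question behind their proposal: what is a given inherent noise worth for the entire record, if only a finite battery is available?

One might expect the variance of the noise to decide the matter. We prove that it does, exactly, for a broad class of noises with a continuous part. We also prove that it does not for the usual model of appliances that switch among integer power levels.

### A. Related Works

Three lines of research are close to this study.

The first uses the randomness of the data. Noiseless privacy [2], [3] gives guarantees for statistics such as a single sum, and Pufferfish privacy [4] supplies a general framework. For diffusions and heavy-tailed dynamics, the guarantees in [1], [5]–[7] concern one sample or finitely many. We treat the joint law of infinitely many samples and obtain matching upper and lower limits.

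The second generates noise with a battery. Backes and Meiser [8] study capacity limits and rely on recharging from an additional energy supply. Li *et al.* [9] minimize a mutual information rate, which allows the total leakage to grow. Without inherent noise, the battery level is the error in private continual counting [10], [11]. For fixed small privacy parameters this error must grow as $\log^{3/2}T$ over $T$ slots [12], [13].

The third is probabilistic. A non-Gaussian random walk cannot stay within $o(\log T)$ of a Gaussian one [14], so our positive result cannot come from strong approximation. We use instead splitting [15] and the convergence of scores that underlies the Fisher information central limit theorem [16]. Our negative result is related in spirit to the rigidity of point processes with bounded fluctuations [17] and of perturbed lattices [18]. Here the perturbed object is itself a random walk, and the perturbation may adapt to it.

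### B. Our Contributions

To our knowledge, the following results are new.

- *Exact Value of Diffuse Noise:* For the regenerative noises of Definition 1, the optimal lifetime privacy curve for a Euclidean budget converges, as the capacity grows, to the Gaussian curve with variance $v$. One mechanism, which ignores both the data and the noise law, attains the limit. This extends to Lévy noise with a Gaussian part or an absolutely continuous jump component.
- *Impossibility for Lattice Noise:* For i.i.d. or finite-state Markov noise on a lattice, no real-time mechanism with a finite battery gives any lifetime DP for real-valued patterns. This holds even if the mechanism knows the pattern in advance.
- *Dependence on Arithmetic:* For four-level i.i.d. noise and single shocks, the outcome depends on how well the levels can be approximated by a lattice.

Section II gives the model. Sections III and IV treat diffuse and discrete noise, and Section V concludes. The proofs are in the Appendix.

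## II. The Preliminaries

### A. Time Series and Inherent Noise

Following [1], we write
$$x_t=y_t+n_t,\qquad t=1,2,\dots \tag{1}$$
The secret pattern $y$ is an arbitrary sequence in $[0,\bar y]$, where $0<\bar y<\infty$. The law of the noise does not depend on $y$. The observer knows this law but not the realization.

Let $f(x)\propto\exp(-1/(1-x^2))$ be the smooth density on $(-1,1)$.

**Definition 1.** *(Diffuse Noise) The noise is diffuse if it is a concatenation of independent cycles, identically distributed from the second on, with the following properties.*

1. *Each cycle length has an exponential moment, and the possible lengths of the second cycle have greatest common divisor 1.*
2. *The sum of $|n_t|$ over each cycle has a finite second moment.*
3. *The last reading of each cycle is independent of the cycle's length and other readings. Its density $\phi$ is a fixed translated and rescaled copy of $f$.*

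For a cycle after the first, of length $\ell$, set
$$\bar n=\frac{\mathbf E\sum n_t}{\mathbf E\ell},\qquad v=\frac{\mathbf E\left(\sum(n_t-\bar n)\right)^2}{\mathbf E\ell}>0 .$$
The regenerative central limit theorem [19] states that $(N_T-T\bar n)/\sqrt T$ converges in law to $\mathcal N(0,v)$.

**Definition 2.** *(Lattice Noise) The noise is lattice if it takes values in $c+a\mathbb Z$ for some $a>0$, and is either i.i.d. or a function $n(s_t)$ of an irreducible finite Markov chain $s_t$.*

When no state is specified, we put $s_t=n_t$.

### B. Privacy Preserving Mechanism

**Definition 3.** *(Mechanism) A mechanism releases*
$$z_t=x_t+b_t-b_{t-1},\qquad b_0=0, \tag{2}$$
*where $b_t$ is a measurable function of the whole pattern $y$, the states $s_1,\dots,s_t$ and an independent random seed. It has capacity $B$ if $|b_t|\le B$ always. It is oblivious if $b$ depends on the seed alone.*

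**Remark:** This describes a lossless battery of size $2B$ that starts half full. We do not limit its power or forbid export to the grid. Equivalently, the released total $Z_t=Y_t+N_t+b_t$ stays within $B$ of the true total.

**Definition 4.** *(Lifetime Privacy) Two patterns are pattern neighbors if $\|y-y'\|_2\le\Delta$. They are shock neighbors if they also differ in only one slot. For either relation and $\epsilon\geq0$, the privacy curve of a mechanism is*
$$\delta(\epsilon)=\sup_{y,y'}\ \sup_E\ \big[\Pr\nolimits_y(z\in E)-e^\epsilon\Pr\nolimits_{y'}(z\in E)\big],$$
*where $E$ ranges over events of the infinite sequence $z$. Its infima over mechanisms of capacity $B$ are denoted by $\delta_B^{\rm pat}(\epsilon)$ and $\delta_B^{\rm shock}(\epsilon)$.*

The Gaussian mechanism with ratio $\mu$ of sensitivity to standard deviation has the curve [20]
$$\mathcal G_\mu(\epsilon)=\sup_{0<p<1}\big[\Phi(\Phi^{-1}(p)+\mu)-e^\epsilon p\big]. \tag{3}$$
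In particular $\mathcal G_0=0$.

**Remark:** We use $(\epsilon,\delta)$ DP because the Rényi DP of [1] cannot hold for bounded noise and a finite battery. In that case sufficiently distant patterns give $Z_T$ different supports.

## III. Mechanism for Diffuse Noise

### A. Mechanism Design

The mechanism draws a fresh battery level in every slot:
$$b_t=BU_t,\qquad U_t\ \text{i.i.d. with density } f. \tag{4}$$

For the analysis, center the noise so that $\bar n=0$. Cut time into blocks, each the shortest run of whole cycles with total length $L\ge k$. For one block, let $S$ be its total noise, and let $W\in\mathbb R^L$ be its vector of partial sums plus the battery levels. Let $G_1,\dots,G_J$ be the last readings of its cycles, and put
$$\rho=-\frac1J\sum_{i=1}^J\frac{\phi'(G_i)}{\phi(G_i)},\qquad \rho^*=\mathbf E[\rho\mid L,S,W].$$

**Lemma 1.** *Let the noise be diffuse and let $\eta>0$. There is a $k$ such that, for all large $B$, each block can be coupled with a variable $g\sim\mathcal N(0,1/v)$ that is independent of $L$ and satisfies*
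$$\mathbf E\Big[\frac Lk\big(\sqrt L\,\rho^*-g\big)^2\Big]\le\eta^2. \tag{5}$$

**Remark:** The score $\rho$ involves only the continuous part of the noise, which may be tiny. Once the battery blurs the interior of the block, the part of $\rho$ that remains visible is governed by the full variance $v$.

**Theorem 1.** *Let the noise be diffuse, let $\epsilon\ge0$ and put $\mu=\Delta/\sqrt v$. Then $\delta^{\rm pat}_B(\epsilon)\ge\mathcal G_\mu(\epsilon)$ for every $B$, and*
$$\lim_{B\to\infty}\delta_B^{\rm pat}(\epsilon)=\mathcal G_\mu(\epsilon). \tag{6}$$
*The oblivious mechanism (4) attains this limit.*

Thus one finite battery comes within any prescribed tolerance of the Gaussian guarantee, for all time.

### B. Appliance, Diffusion and Lévy Noise

Say that a law has a *continuous part* if it dominates a positive multiple of Lebesgue measure on some interval. It can then be sampled by drawing from a suitable $\phi$ with a small probability, and from a remainder law otherwise.

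**Example:** Take a hidden Markov model with finitely many states, an irreducible aperiodic chain, and emissions of finite variance. Suppose that one state's emission law has a continuous part. Ending a cycle whenever that state draws from $\phi$ shows that the noise is diffuse. An arbitrarily small jitter in one state therefore makes the entire variance of appliance switching available for privacy. The one-state case is i.i.d. noise.

**Example:** Take the Smoluchowski dynamics $dn=-V'(n)\,dt+\beta^{-1/2}dW_t$ of [1], where $W_t$ is a Brownian motion. Reflect it in $[0,1]$ and sample it at interval $h$. For any smooth $V$, convex or not, the transition density is bounded below. Hence two consecutive readings can be drawn, with a fixed positive probability, from $\phi\otimes\text{Uniform}[0,1]$. End a cycle between two such readings. Choosing at random between an ordinary step and this two-step attempt makes the cycle lengths aperiodic, so the noise is diffuse.

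**Corollary 1.** *Let $n_t$ be the increments, over intervals of length $h$, of a Lévy process with Gaussian variance $\sigma^2$ and Lévy measure $\Lambda$. Suppose that $\sigma>0$ or that $\Lambda$ has a nonzero absolutely continuous part. Then the conclusions of Theorem 1 hold with*
$$v=h\Big(\sigma^2+\int x^2\Lambda(dx)\Big),$$
*where $\mu=0$ if $v=\infty$.*

This answers the Lévy question of [1] for such processes, in the case without a restoring force. Brownian noise has a privacy floor that no battery can lower. Non-Gaussian stable noise has none.

## IV. Limits for Discrete Noise

### A. Lattice Noise

A large battery seems able to wash out a lattice of small span. We show that a trace of the lattice always survives.

Call a stationary process $(s_t,b_t)_{t\in\mathbb Z}$ *nonanticipative* if, given $(s_r,b_r)_{r<t}$, the state $s_t$ follows the transition law of the noise. For such a process write
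$$m_t=n_t+b_t-b_{t-1},$$
and let $e_t$ be the unit vector at slot $t$.

**Lemma 2.** *Let the noise be lattice with values in $c+a\mathbb Z$. Let $(s_t,b_t)$ be stationary and nonanticipative, with $\mathbf Ee^{\kappa|b_0|}<\infty$ for some $\kappa>0$. If $u/a$ is irrational, then the laws of $m$ and $m+ue_0$ are mutually singular.*

**Theorem 2.** *Let the noise be lattice, and let $\Delta,\bar y>0$ be arbitrary. Suppose that a mechanism satisfies $\sup_{y,t}\mathbf E_ye^{\kappa|b_t|}<\infty$ for some $\kappa>0$. Then its privacy curve for shock neighbors is identically 1. In particular,*
$$\delta_B^{\rm shock}(\epsilon)=\delta_B^{\rm pat}(\epsilon)=1\quad\text{for all finite } B \text{ and } \epsilon. \tag{7}$$

**Remark:** The mechanism may be nonlinear and time varying. The theorem includes Gaussian or Laplace noise of any fixed size on the running total. For finite-state noise it also allows any fixed lookahead $r$, since $(s_t,\dots,s_{t+r})$ is again an irreducible chain. It does require real-valued patterns, and says nothing about patterns confined to the noise's own lattice.

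### B. Incommensurate Levels

Discreteness alone does not decide the outcome. For $\gamma\in(0,1)^2$, let the noise be i.i.d. and uniform over the four levels $0,1,\gamma_1,\gamma_2$.

**Theorem 3.** *For this noise the following hold.*

*(a) Suppose that for some $c>0$ and all nonzero $q\in\mathbb Z^3$,*
$$|q_0+q_1\gamma_1+q_2\gamma_2|\ge c\,e^{-\|q\|_1}. \tag{8}$$
*Then $\delta_B^{\rm shock}(0)\to0$ as $B\to\infty$, and oblivious mechanisms achieve this.*

*(b) For all $\gamma$ outside a countable union of nowhere dense sets, (7) holds.*

**Remark:** Condition (8) holds for almost every $\gamma$, by the Borel–Cantelli lemma. It also holds for $\gamma=(1/\sqrt2,1/\sqrt3)$, by Liouville's inequality. Part (b) shows that being non-lattice is not enough.

## V. Conclusion

With a finite battery and an infinite horizon, diffuse noise is asymptotically worth as much as Gaussian noise of the same long-run variance. Lattice noise is worth nothing against real-valued shocks.

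Three questions remain open. We give no rate for the limit in Theorem 1. We do not determine how the capacity must grow with a finite horizon for lattice noise. We also do not classify all singular noise laws, and Theorem 3 shows that such a classification must involve Diophantine conditions.

## Appendix

Below, $C$ denotes constants that depend only on the noise law.

### A. Proof for Lemma 1

The argument applies both to the first block and to the common law of the later blocks.

*Step 1: Moments.* Put $O=L-k$. Summing over the possible starting times of the last cycle shows that $O$ has an exponential tail, uniformly in $k$. A Chernoff bound gives $\Pr(J<ck)\le Ce^{-ck}$ for a small $c>0$. Since $J\geq1$, we get $\mathbf E(k/J)^2\le C$.

Given the cycle lengths, the terms of $\rho$ are i.i.d. and centered, with all moments finite. Therefore
$$\mathbf E[\rho\mid L]=0,\qquad \mathbf E(\sqrt k\rho)^4\le C. \tag{9}$$

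*Step 2: A conditional central limit theorem.* Let $S'$ be the total noise up to the first cycle end at or after $k-\lfloor\sqrt k\rfloor$ slots. By the central limit theorem for randomly stopped sums, $S'/\sqrt k\Rightarrow\mathcal N(0,v)$. By Wald's identity, $\mathbf E(S-S')^2\le C\sqrt k$.

Given the cycles that make up $S'$, the variable $O$ is the overshoot of a fresh renewal process over a level that tends to infinity in probability. By the renewal theorem [19], the overshoot of an aperiodic renewal process with finite mean converges in TV to a fixed law. Hence $O$ is asymptotically independent of $S'$. For each $o$ of positive limiting probability, it follows that $S/\sqrt k\Rightarrow\mathcal N(0,v)$ conditionally on $O=o$.

*Step 3: The score of the total.* Fix such an $o$, and let $p_k$ be the conditional density of $S/\sqrt k$. Integration by parts in the $G_i$ gives
$$r:=\sqrt k\,\mathbf E[\rho\mid L,S]=-\frac{p_k'}{p_k}\Big(\frac S{\sqrt k}\Big).$$
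The same identity for $\sum G_i$ alone gives $\|(\phi^{*J})'\|_1\le CJ^{-1/2}$. Splitting the convolution in two then gives $\|(\phi^{*J})''\|_1\le C/J$, the case $J=1$ being immediate. Thus
$$\|p_k''\|_1\le C\,\mathbf E[k/J\mid O=o],$$
which is bounded for large $k$.

The functions $p'_k$ are therefore uniformly bounded and of uniformly bounded variation. By Step 2 and Helly's selection theorem, $p_k$ converges locally uniformly to the $\mathcal N(0,v)$ density, and $p'_k$ converges to its derivative locally in $L^1$. Consequently $r\Rightarrow\mathcal N(0,1/v)$ given $O=o$. By (9), this also holds in quadratic Wasserstein distance.

For each value of $L$, couple $r$ optimally with $g\sim\mathcal N(0,1/v)$. Then $g$ is independent of $L$. The convergence of $O$ in TV and (9) give $\mathbf E(r-g)^2\to0$. As $L/k\to1$ in every $L^p$, (9) further gives
$$\mathbf E\Big[\frac Lk\big(\sqrt{L/k}\;r-g\big)^2\Big]\to0 .$$
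Fix $k$ so that this quantity is at most $\eta^2/4$.

*Step 4: The interior is blurred.* Put $\rho_0=\rho-\mathbf E[\rho\mid L,S]$. Let $P$ be the vector of partial sums in the block, and let $f_B$ be the joint density of its $L$ battery levels. Given $(L,S)$, the signed measure $\mathbf E[\rho_0;W\in dw\mid L,S]$ has density
$$\mathbf E\big[\rho_0\,(f_B(w-P)-f_B(w))\mid L,S\big].$$
By dominated convergence,
$$\mathbf E\big|\mathbf E[\rho_0\mid L,S,W]\big|\le\mathbf E\big[|\rho_0|\,\|f_B(\cdot-P)-f_B\|_1\big]\to0\quad(B\to\infty).$$
By (9), the convergence also holds in $L^3$. Hölder's inequality gives $\mathbf E[(L^2/k)(\rho^*-r/\sqrt k)^2]\to0$. Together with Step 3, this proves (5). ∎

### B. Proof for Theorem 1

Assume $\bar n=0$.

*Lower bound.* Compare $y=0$ with the pattern equal to $\Delta/\sqrt T$ in the first $T$ slots and to 0 afterwards. Since $|b_T|\le B$, the statistic $Z_T/\sqrt T$ tends in law to $\mathcal N(0,v)$ and $\mathcal N(\Delta,v)$, respectively. Threshold events give $\delta(\epsilon)\ge\mathcal G_\mu(\epsilon)$.

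*Upper bound.* Fix $\eta>0$ and take $k$ from Lemma 1. It suffices to obtain a bound, uniform in $T$, for smooth tests $F(Z_1,\dots,Z_T)\in[0,1]$ with bounded derivatives.

Let $d_t=y'_t-y_t$ for $t\le T$, let $d_t=0$ for $t>T$, and let $D$ be its running total. Put $\theta(u)=\mathbf EF(Y+uD+N+b)$, so that
$$\theta'(u)=\mathbf E\sum_{t\le T}D_t\,\partial_tF .$$

Let $I_j$ be block $j$ and let $a_j=\sum_{t\in I_j}d_t$. Then
$$a_j^2/L_j\le\sum_{t\in I_j}d_t^2. \tag{10}$$
Block starts are at least $k$ apart, so $L$ consecutive slots contain at most $\lceil L/k\rceil\le 2L/k$ of them. Summing over starting times shows that, for any function $\chi\ge0$, the length $L(t)$ of the block containing $t$ satisfies
$$\mathbf E\chi(L(t))\le\mathbf E\chi(L_1)+2\,\mathbf E[(L_2/k)\chi(L_2)]. \tag{11}$$

Raising each of the $J_j$ variables $G_i$ in block $j$ by $a_j/J_j$ changes $N$ by a sequence $\tilde D$. This sequence depends only on the cycle lengths and agrees with $D$ at block ends. On $I_j$ it satisfies $|D_t-\tilde D_t|\le2\sum_{i\in I_j}|d_i|$. Condition on the cycle lengths and integrate by parts in the $G_i$ and the $U_t$. This gives
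$$\theta'(u)=\mathbf E\Big[F\sum_ja_j\rho_j\Big]-\frac1B\,\mathbf E\Big[F\sum_{t\le T}(D_t-\tilde D_t)\frac{f'(U_t)}{f(U_t)}\Big]. \tag{12}$$

The last sum has orthogonal terms. Its second moment is at most $C\sum_td_t^2\,\mathbf EL(t)^2$. By (11), the last term of (12) is at most $C_k\Delta/B$ in absolute value, where $C_k$ does not depend on $T$.

The test $F$ is a function of the triples $(L_j,S_j,W_j)$, and the blocks are independent. We may therefore replace $\rho_j$ by $\rho_j^*$ in (12). Construct the variables $g_j$ of Lemma 1 independently for each block, and set
$$\Gamma=\sum_ja_jg_j/\sqrt{L_j}.$$
Given all block lengths, the errors $\sqrt{L_j}\rho_j^*-g_j$ are independent and centered. Apply (10), and then (11) with their conditional variances in place of $\chi$. By (5),
$$\mathbf E\Big(\sum_ja_j\rho_j^*-\Gamma\Big)^2\le3\eta^2\Delta^2 .$$

Given the block lengths, $\Gamma$ is a centered Gaussian variable, and its variance is at most $\mu^2$ by (10). Let $I(p)=\Phi'(\Phi^{-1}(p))$, which is concave. The Neyman–Pearson lemma, applied conditionally, and Jensen's inequality give $\mathbf E[F\Gamma]\le\mu I(\mathbf EF)$. Hence
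$$\theta'(u)\le\mu I(\theta(u))+\sqrt3\,\eta\Delta+C_k\Delta/B. \tag{13}$$

Given $\lambda\in(0,1)$, choose $\eta$ small and then $B$ large, so that the last two terms total at most $\lambda\mu I(1/2)$. Put $\tilde\theta=(1-\lambda)\theta+\lambda/2$. By concavity, $\tilde\theta'\le\mu I(\tilde\theta)$, which means $(\Phi^{-1}\circ\tilde\theta)'\le\mu$. Integrating and using (3), we obtain
$$\theta(1)-e^\epsilon\theta(0)\le\mathcal G_\mu(\epsilon)+\lambda(1+e^\epsilon)/2 .$$
The choice of $B$ does not depend on $T$, $F$, $y$ or $y'$. Letting $\lambda\to0$ proves (6). ∎

### C. Proof for Corollary 1

Remove the jumps larger than $R$ in absolute value, with $R$ large. The remaining increments have finite variance $v_R$, and $v_R\uparrow v$.

Their law has a continuous part. This is clear if $\sigma>0$. Otherwise, take a nonzero bounded integrable density dominated by the truncated Lévy measure. The event of exactly two jumps from this density contributes a bounded, continuous, nonzero density, also after convolution with the other jumps.

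Theorem 1 thus applies to the truncated noise. The removed jumps are independent of it, so for mechanism (4) adding them back is post-processing. Letting $R\to\infty$ gives the upper bound. If $v<\infty$, the lower bound follows from the central limit theorem as in Appendix B. If $v=\infty$, it is trivial. ∎

### D. Proof for Lemma 2

Translate and rescale so that $n_t\in\mathbb Z$ and $u$ is irrational. Let $\mathcal M_t=\sigma(m_r:r\le t)$.

*Step 1: An analytic family.* We construct a frequency $\omega\in\{2\pi,4\pi,\dots\}$ and a stationary sequence of $\mathcal M_t$-measurable functions $H_t(\xi)$ with two properties. First, $H_t$ is analytic near $\omega$, both almost surely and as an $L^2$-valued map, and is almost surely not identically zero. Second, for real $\xi$ near $\omega$,
$$\mathbf E\big[e^{i\xi m_t}H_t(\xi)\mid\mathcal M_{t-1}\big]=\lambda(\xi-\omega)H_{t-1}(\xi), \tag{14}$$
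where $\lambda$ is continuous and $\lambda(0)=1$.

For i.i.d. noise take
$$\omega=2\pi,\qquad \lambda(\xi)=\mathbf Ee^{i\xi n_0},\qquad H_t(\xi)=\mathbf E[e^{-i\xi b_t}\mid\mathcal M_t].$$
The function $H_t$ is analytic in the strip $|\operatorname{Im}\xi|<\kappa/2$, and $H_t(0)=1$. Equation (14) follows from $m_t-b_t=n_t-b_{t-1}$, nonanticipation, and the $2\pi$-periodicity of $\lambda$.

For a chain with transition matrix $P$, let $P_\xi(s,s')=P(s,s')e^{i\xi n(s')}$. This family is entire and $2\pi$-periodic. Near $\xi=0$ it has a simple analytic eigenvalue $\lambda(\xi)$ with $\lambda(0)=1$, and a rank-one eigenprojection $\Pi(\xi)$. Let $h_t(\xi)$ be the row vector with entries
$$\mathbf E[e^{-i\xi b_t}\mathbf 1\{s_t=s\}\mid\mathcal M_t].$$
For $\omega\in2\pi\mathbb Z$, the function $H_t(\xi)=h_t(\xi)\Pi(\xi-\omega)\mathbf 1$ satisfies (14) for the same reasons as before.

It remains to choose $\omega$ so that $H_t\not\equiv0$. The eigenprojections of an analytic matrix family continue analytically along every path that avoids a discrete exceptional set [21, Ch. II, §1]. Take a horizontal line, close enough to the real axis, that avoids this set. Continuation along one period permutes the finitely many eigenprojections. After some positive number of periods, of total length $\omega$, the branch $\Pi$ returns to itself.

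The product $h_t\Pi$ is analytic along this line. It is not identically zero, because $h_t(0)\Pi(0)$ is the stationary distribution. Hence $h_t(\xi)\Pi(\xi-\omega)\not\equiv0$ near $\omega$. Near 0 the vector $\Pi\mathbf 1$ spans the range of $\Pi$, so $H_t\not\equiv0$.

*Step 2: A conserved phase.* Let $\Omega_r$ be the event that $H_0$ vanishes at $\omega$ to order at least $r$. We show by induction that $\Omega_r$ is shift invariant up to null sets. This is trivial for $r=0$.

If it holds for $r$, then $\Omega_r$ belongs to every $\mathcal M_t$, up to null sets. Put $c_t=\mathbf 1_{\Omega_r}H_t^{(r)}(\omega)/r!$. Multiply (14) by $\mathbf 1_{\Omega_r}(\xi-\omega)^{-r}$ and let $\xi\to\omega$ in $L^2$. We get
$$\mathbf E[e^{i\omega m_t}c_t\mid\mathcal M_{t-1}]=c_{t-1}.$$
By stationarity, $e^{i\omega m_t}c_t$ and $c_{t-1}$ have the same $L^2$ norm. A variable with the same norm as its conditional expectation equals it, so
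$$e^{i\omega m_t}c_t=c_{t-1}.$$
Thus $|c_t|$ is invariant, and so is $\Omega_{r+1}=\Omega_r\cap\{c_0=0\}$. This completes the induction.

By Step 1, $\bigcap_r\Omega_r$ is null. Define $\zeta_t=c_t/|c_t|$ on each $\Omega_r\setminus\Omega_{r+1}$. This is a stationary, $\mathcal M_t$-measurable sequence with
$$|\zeta_t|=1,\qquad e^{i\omega m_t}\zeta_t=\zeta_{t-1}. \tag{15}$$

*Step 3: A test.* Given $\eta>0$, choose $\ell$ and a function $\tilde\zeta_0$ of $m_{-\ell+1},\dots,m_0$ with $|\tilde\zeta_0|\le1$ and $\mathbf E|\tilde\zeta_0-\zeta_0|\le\eta$. Let $\tilde\zeta_t$ be its shifts, and put
$$\Psi(m)=\tilde\zeta_\ell\;\overline{\tilde\zeta_{-1}}\;e^{i\omega(m_0+\dots+m_\ell)} .$$
By (15), $\mathbf E|\Psi(m)-1|\le2\eta$. Neither $\tilde\zeta_\ell$ nor $\tilde\zeta_{-1}$ involves $m_0$, so
$$\Psi(m+ue_0)=e^{i\omega u}\Psi(m).$$
Since $u$ is irrational, $e^{i\omega u}\ne1$. Letting $\eta\to0$ shows that the two laws are at TV distance 1. ∎

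### E. Proof for Theorem 2

We first reduce a general mechanism to a stationary one.

**Lemma 3.** *Let the states be i.i.d. on a discrete set, or form a finite Markov chain. Suppose that a mechanism satisfies the moment bound of Theorem 2 and has $\delta(\epsilon)<1$ for shock neighbors. Then there is a stationary nonanticipative process, with the same moment bound, such that $\mathrm{TV}(m,m+ue_0)<1$ for all small $u>0$. If the mechanism has capacity $B$, then $|b_t|\le B$ for this process as well.*

*Proof for Lemma 3:* The output laws for shock neighbors are within TV distance
$$\tau=1-e^{-\epsilon}(1-\delta(\epsilon))<1.$$
Let $R_y$ be the law of $z-y=(n_t+b_t-b_{t-1})_{t\geq1}$ under the pattern $y$. Suppose that $u\le\Delta$ and that $y'=y+ue_t$ is admissible. Then $R_y$ is within distance $\tau$ of the translate of $R_{y'}$ by $ue_t$.

Now draw the entries of $y$ independently and uniformly from $[0,\bar y]$, independently of the noise and the seed. Obtain $y'$ by adding $u$ to $y_t$ modulo $\bar y$. Then $y'$ has the same law as $y$, and it equals $y+ue_t$ except with probability $u/\bar y$. Averaging over $y$ gives, for every $t$,
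$$\mathrm{TV}(m,m+ue_t)\le\tau+u/\bar y. \tag{16}$$

Under this random pattern, average the law of $(s_t,b_t)$ over its first $T$ time shifts. The averages are tight, and any subsequential weak limit is a stationary process indexed by $\mathbb Z$. The moment and capacity bounds pass to the limit. Nonanticipation and (16) pass to the limit too, because both can be tested with bounded continuous functions of finitely many coordinates. ∎

Suppose now that $\delta(\epsilon)<1$ for some $\epsilon$. Apply Lemma 3 and choose a small $u$ with $u/a$ irrational. This contradicts Lemma 2. ∎

### F. Proof for Theorem 3

*Part (a), Step 1: Small differences.* By the pigeonhole principle, for each $j\ge1$ there is a nonzero $q\in\mathbb Z^3$ with
$$\ell_j:=\|q\|_1\le5\cdot2^j,\qquad 0<a_j:=q_0+q_1\gamma_1+q_2\gamma_2\le4^{-j}.$$
By (8), $a_j\ge ce^{-\ell_j}$. The greedy algorithm writes each $u\in[0,\Delta]$ as
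$$u=\sum_jk_ja_j,\qquad k_j\in\mathbb Z_{\ge0},\qquad k_ja_j\le R\,4^{-j}, \tag{17}$$
where $R=4\max(\Delta,1)$.

*Step 2: The mechanism.* Let $b=b^{(0)}+\sum_{j\ge1}b^{(j)}$, with independent terms. The values $b_t^{(0)}$ are i.i.d. and uniform on $[-1,1]$.

Each $b^{(j)}$ is a bounded version of the tree noise of [10], [11]. For an integer $M$ and a number $A>0$, put $m_j=M2^j$. Give every dyadic interval of length at most $2^{m_j-1}$ an independent variable $A2^{-j/4}U/m_j$, where $U$ has density $f$. Let $b_t^{(j)}$ be the sum of these variables over the intervals that contain $t$. The capacity is at most $1+6A$.

Fix a horizon $T$ and a shock time $t_0$. Let $\tau(u)$ be the TV distance between $Z$ and $Z+u\mathbf 1_{t\ge t_0}$ on the first $T$ slots. This function is even and subadditive. It is also continuous, because of $b^{(0)}$.

*Step 3: Hidden coins.* Write $a_j$ as a sum of $\ell_j$ terms from $\pm1,\pm\gamma_1,\pm\gamma_2$. Order them so that all partial sums lie in $[-1,1]$: while both signs remain, take a negative term when the current sum is positive, and a positive term otherwise. The positive and negative parts of this sequence are two noise words of length $\ell_j$. Their partial sums differ by at most 1, and their totals differ by $a_j$.

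For a segment of $\ell_j$ slots, let $S$ be its total noise and $W$ its partial sums plus $b^{(0)}$. Each word has probability $4^{-\ell_j}$. Under both words, $W$ has density $2^{-\ell_j}$ on a common unit cube. We can therefore generate $(W,S)$ as follows. With probability $8^{-\ell_j}$ the segment is *blank*: $W$ is uniform on that cube, and an independent fair coin selects the smaller total (tails) or the larger total (heads). Otherwise $(W,S)$ is drawn from a remainder law.

*Step 4: Hiding a shift by $a_j$.* Fill the $2^{m_j-1}$ slots from $t_0$ on with as many such segments as fit. Let $K$ be the number of blank ones. Turn a uniformly chosen tail into a head. This produces
$$Z^*=Z+a_j\mathbf 1_{t>t_1},$$
where $t_1$ is the end of the chosen segment. If there is no tail, use this formula with $t_1=t_0$.

Given the blank segments, both the old and the new coin laws are exchangeable. A $\mathrm{Binomial}(K,1/2)$ variable is within TV distance $C(K+1)^{-1/2}$ of its translate by 1. Hence
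$$\mathrm{TV}(Z,Z^*)\le C\,\mathbf E(K+1)^{-1/2}\le C\big(\ell_j8^{\ell_j}2^{1-m_j}\big)^{1/2}.$$
Both $\ell_j$ and $\log(1/a_j)$ are $O(2^j)$. For any $\eta>0$, a large $M$ therefore makes this bound at most $\eta a_j$ for every $j$.

The sequence $Z+a_j\mathbf 1_{t\ge t_0}$ differs from $Z^*$ by $a_j\mathbf 1_{[t_0,t_1]}$. This interval is independent of $b^{(j)}$, and is a disjoint union of at most $2m_j$ of its dyadic intervals. Shifting $r$ independent variables of density $f$ by $x$ each costs at most $C\sqrt r\,|x|$ in TV, by additivity of Fisher information. Thus
$$\tau(a_j)\le\eta a_j+Ca_jm_j^{3/2}2^{j/4}/A .$$
Using (17), subadditivity and continuity, we conclude that
$$\tau(u)\le R\sum_j4^{-j}\big(\eta+CM^{3/2}2^{7j/4}/A\big)\le CR\big(\eta+M^{3/2}/A\big).$$
This bound is uniform in $T$, $t_0$ and $|u|\le\Delta$. Choosing $\eta$ small, then $M$, and then $A$ large proves (a).

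*Part (b).* Let $s_t$ be the index of the level in slot $t$. Fix an integer $B$, a rational $\tau<1$ and a positive $u\in\sqrt2\,\mathbb Q$. Let $\mathcal K(B,\tau,u)$ be the set of $\gamma$ for which some stationary nonanticipative process satisfies
$$|b_t|\le B,\qquad \mathrm{TV}(m,m+ue_0)\le\tau .$$

The laws of stationary nonanticipative processes with $|b_t|\le B$ form a weakly compact set. The sequence $m$ depends continuously on $(\gamma,s,b)$, and TV is weakly lower semicontinuous. Hence $\mathcal K(B,\tau,u)$ is closed in $(0,1)^2$. By Lemma 2 it contains no rational point, so it is nowhere dense.

By Lemma 3, every $\gamma$ for which (7) fails belongs to one of these countably many sets. ∎
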